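# The Exact Cost of the Online Modified Greedy Algorithm for Networked Storage in the Diffusion Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online modified greedy (OMG) algorithm operates storage units on a DC power network. Its known sub-optimality bound has order $n/S$ for $n$ units of capacity $S$, and is the same as if there were no lines. This paper asks how much the lines help. We consider lossless storage, convex piecewise-linear costs, and bounded forecast errors that are i.i.d. in time and uncorrelated across buses. We work in a diffusion limit in which the power rating of the storage exceeds each period's error. With weights proportional to the error variances, we obtain an explicit formula for the long-run cost of OMG on every connected network.

For balancing zero-mean errors of variance $\sigma^2$ per unit time at identical buses, with line limits at least $F$, we deduce that the sub-optimality is at most $Cn\sigma^4/(FS^2)$. The constant $C$ does not depend on the size, topology or susceptances of the network. The exponent 2 is the best possible in a bound proportional to $n$. On sufficiently large radial networks the exponent improves to 3, and a line network attains it.

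## I. Introduction

Renewable generation leaves an imbalance at every bus of a grid. An operator can store the imbalance locally, or send it to a bus with an imbalance of the opposite sign. A storage controller should be judged partly by how well it combines these two options.

Qin, Chow, Yang and Rajagopal [1] proposed the OMG algorithm for this task. Each storage bids a price that falls linearly with its state of charge, and a one-period optimal power flow clears the bids. Their sub-optimality bound is a sum of one term per storage, and no line limit or susceptance appears in it. The bound therefore cannot say whether OMG pools the storages or operates them no better than separate units. Loops make the answer less obvious, since Kirchhoff's voltage law lets one congested line restrict all the others.

Earlier analyses fall into two groups. The first uses Lyapunov drift [2]. It covers general networks and gives gaps inversely proportional to the buffer size; see [1], [3], [4] for storage and [5] for closed queueing networks. These are the best guarantees we know for OMG on general DC networks.

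The second group obtains finer information from a limit or a special topology. Huang and Neely [6] show that drift-based controllers track Lagrange multipliers. Heavy-traffic theory establishes resource pooling and leading-order constants for queueing networks [7], [8], sometimes with independent exponential prices [9]. These results do not give bounds that are uniform over DC networks. Kanoria, Montanari, Tse and Zhang [10] design linear-quadratic storage controllers on infinite one- and two-dimensional grids. On a line their cost is exponentially small in $\sqrt{FS}/\sigma$. They do not analyze OMG.

We make three contributions, all in the diffusion limit of Assumption 1 and with weights proportional to the error variances. First, we compute the cost of OMG exactly. For a fixed network, the factor $n$ in the drift bound is replaced asymptotically by the dimension of the set of optimal nodal prices.

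Second, for zero-mean balancing at identical buses, we improve the guarantee from order $n/S$ to order $n/S^2$, uniformly over all connected DC networks with a given minimum line limit. This is the main result. It rests on a representation of the prices by exponential variables on a random spanning tree, and on a bound for electrical flows into a randomly chosen set of buses.

Finally, we determine the worst sub-optimality over radial networks up to constant factors, for all sufficiently large $n$ and $FS/\sigma^2$. For very large meshed networks we do not determine the worst exponent. It lies between 2 and 3.

Several of our tools come from other fields. Noisy projected gradient steps are known to sample a Gibbs measure [11]. The use of entropy and chaining for small-ball probabilities follows Kuelbs and Li [12] and Talagrand [13], and Gaussian sums on trees are studied in [14]. On a radial network, the measure that arises is the solid-on-solid model between two walls [15].

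Section II formulates the problem. Section III recalls the algorithm and states the guarantees. Section IV treats star and line networks, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. Storage Network

The grid is a connected graph on buses $1,\dots,n$. A line $e=(i,j)$ has susceptance $B_e>0$ and a finite limit $F_e>0$, and carries the flow $f_e=B_e(\theta_i-\theta_j)$. An injection vector $x$ is *balanced* if $\sum_i x_i=0$, and it then induces a unique flow $f(x)$. Define

$$K=\{x \text{ balanced}: |f_e(x)|\le F_e \text{ for all } e\},\qquad h(\pi)=\max_{x\in K}\pi^\top x .$$

The function $h$ is a seminorm that vanishes exactly on constant vectors.

Periods have length $\Delta$. In period $t$ the controller observes the net supply $\delta(t)$. It then chooses the charging $u(t)$, the generation $r(t)$ and the injection $y(t)$, all measured as energies, subject to

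$$
\begin{aligned}
&\delta(t)+r(t)=u(t)+y(t),\qquad y(t)\in\Delta K,\\
&s(t+1)=s(t)+u(t),\qquad |u_i(t)|\le U,\qquad 0\le s_i(t)\le S_i .
\end{aligned}\tag{1}
$$

The cost per unit time is

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_{i=1}^n g_i\big(r_i(t)/\Delta\big).$$

This is the model of [1] with lossless storage.

### B. Diffusion Limit

**Assumption 1.** The following conditions hold throughout.

- **A1 (Costs).** Each $g_i:\mathbb R\to\mathbb R$ is convex with finitely many linear pieces. Its smallest and largest slopes are $\underline p_i<\overline p_i$.
- **A2 (Disturbances).** We have $\delta_i(t)=\mu_i\Delta+\sigma_i\sqrt\Delta\,\xi_i(t)$ with $\sigma_i>0$. The vectors $\xi(t)$ are i.i.d. and bounded, with mean zero and identity covariance.
- **A3 (Power rating).** We have $U=\kappa\sqrt\Delta$, where $\kappa>\max_i\sigma_i\|\xi_i\|_\infty$.

We let $\Delta\to0$ with all other data fixed. In one period, then, a line carries much less than a typical error, and the error is much less than the storage capacity.

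Let $J^\star$ be the lower limit, as $\Delta\to0$, of the optimal cost over causal policies. All our statements also hold for the upper limit.

Let $\Pi=\prod_i[\underline p_i,\overline p_i]$. The noiseless problem has the dual function

$$D(\pi)=\sum_i\min_{x\in\mathbb R}\big(g_i(x)-\pi_ix\big)-\mu^\top\pi-h(\pi),\qquad \pi\in\Pi .$$

Write $J^{\rm fl}=\max_\Pi D$. The set $\Pi^\star$ of maximizers is the set of optimal nodal prices. Multiplying the balance equation by a point of $\Pi^\star$ and averaging over time gives $J^{\rm fl}\le J^\star$.

## III. Exact Cost of the Online Modified Greedy Algorithm

### A. Algorithm

**Offline Phase.** Choose the weights and shifts

$$W_i=\frac{\sigma_i^2}{2\tau_\Delta},\qquad \Gamma_i=-W_i\overline p_i-U,\qquad\text{where}\quad \tau_\Delta=\max_i\frac{\sigma_i^2(\overline p_i-\underline p_i)}{2(S_i-2U)} .$$

For small $\Delta$ these lie in the admissible range of [1]. For identical buses they are exactly its maximum weight choice. Put $\tau=\lim_{\Delta\to0}\tau_\Delta$.

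**Online Phase.** Compute the bids $\pi_i=-(s_i+\Gamma_i)/W_i$ and solve

$$
\begin{aligned}
\text{minimize}\quad&-\pi^\top u+\Delta\sum_i g_i(r_i/\Delta)\\
\text{subject to}\quad&\delta+r=u+y,\quad y\in\Delta K,\quad |u_i|\le U .
\end{aligned}\tag{2}
$$

Ties may be broken by any causal rule.

The bound of [1] is $\sum_iU^2/(2W_i\Delta)$ per unit time. It converges to $\tau\sum_i\kappa^2/\sigma_i^2$, which is at least $n\tau$.

### B. Performance Guarantees

**Theorem 1 (Exact Cost).** *Under Assumption 1, with the parameters above, the cost of OMG converges as $\Delta\to0$ to*

$$J^{\rm ol}=n\tau+\frac{\int_\Pi D(\pi)\,e^{D(\pi)/\tau}\,d\pi}{\int_\Pi e^{D(\pi)/\tau}\,d\pi}.\tag{3}$$

*If the capacities grow so that $\tau\to0$, with the other data fixed, then*

$$J^{\rm ol}=J^{\rm fl}+\tau\dim\Pi^\star+O(\tau^2).\tag{4}$$

The remainder in (4) depends on the network. We now bound it uniformly for the *balancing problem*, in which $\mu=0$ and $g_i(r)=\max(r,0)$. This is a lossless version of the problem in the first experiment of [1]. Here

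$$\Pi=[0,1]^n,\qquad D=-h,\qquad \tau=\max_i\frac{\sigma_i^2}{2S_i}.$$

Let $\phi$ be the random vector with $\phi_1=0$ and density proportional to $e^{-h(\phi)/\tau}$ in its other coordinates. Write $\operatorname{osc}\phi=\max_i\phi_i-\min_i\phi_i$.

A *block* of the graph is a maximal 2-connected subgraph or a bridge. Let $b$ be the largest number of buses in a block, so that $b=2$ for a radial network. Define

$$\ell_e=\frac{\tau}{F_e},\qquad \ell_i=\max_{e\ni i}\ell_e,\qquad \Lambda_1=\sum_{i=1}^n\ell_i,\qquad \Lambda_2=b\sum_{i=1}^n\ell_i^2 .$$

Outside Appendix A, the letters $c$ and $C$ denote positive absolute constants.

**Theorem 2 (Performance).** *In the setting of Theorem 1, consider the balancing problem on any connected DC network with $n\ge2$. Then*

$$J^{\rm ol}=\frac{\tau}{1-\mathbb E[\operatorname{osc}\phi\mid\operatorname{osc}\phi\le1]},\tag{5}$$

*and*

$$J^{\rm ol}\le\tau+C\tau\min\Big\{\Lambda_1,\ \sqrt{\Lambda_2}+\Lambda_2\Big\}.\tag{6}$$

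*If $\sigma_i^2/S_i$ is the same at all buses, then $J^\star\ge\tau$. In particular, if $\sigma_i=\sigma$, $S_i=S$ and $F_e\ge F$ for all buses and lines, then*

$$J^\star\le J^{\rm ol}\le J^\star+C\,\frac{n\sigma^4}{FS^2}.\tag{7}$$

**Remark 1 (Pooling).** For identical buses, $\tau=\sigma^2/(2S)$ is the cost of a single storage of capacity $nS$ that faces the total error. Without lines the cost would be $n\tau$. Formula (5) says that under OMG the network performs like the single storage with a fraction $\mathbb E[\operatorname{osc}\phi\mid\operatorname{osc}\phi\le1]$ of its capacity removed.

## IV. Star and Line Networks

In this section the buses are identical, all lines have limit $F$, and $\rho=FS/\sigma^2$. Thus $\ell_e=1/(2\rho)$.

**Theorem 3 (Limits and Sharpness).** *Consider the balancing problem in the setting of Theorem 1.*

*(i) On star and line networks,*

$$\lim_{n\to\infty}\frac{J^{\rm ol}_{\rm star}}n=\frac{F}{2(e^\rho-1)},\qquad \lim_{n\to\infty}\frac{J^{\rm ol}_{\rm line}}n=\frac{F\omega^2}{1+\rho(1+\omega^2)},$$

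*where $\omega$ is the smallest positive root of $\omega\tan(\rho\omega)=1$. As $\rho\to\infty$, the second limit is asymptotic to $\pi^2\sigma^6/(4F^2S^3)$.*

*(ii) Every radial network satisfies*

$$J^{\rm ol}-J^\star\le C\,\frac{\sigma^2}{S}\left(\frac{\sqrt n}{\rho}+\frac n{\rho^2}\right).\tag{8}$$

*There are absolute constants $n_0,\rho_0$ such that, for $n\ge n_0$ and $\rho\ge\rho_0$, the line satisfies the reverse inequality with $c$ in place of $C$.*

For example, at $\rho=10$ the limits in (i) are about $0.045\%$ and $3.6\%$ of $\tau$. The bound of [1] is at least $\tau$ per bus in both cases.

**Remark 2 (Sharpness of the Exponents).** Taking $n=n_0$ in (ii) shows that (7) is sharp in the following sense. For $\rho\ge\rho_0$, the supremum of $(J^{\rm ol}-J^\star)/n$ over all connected DC networks is $\Theta(\sigma^4/(FS^2))$. Over radial networks with $n\ge\max(n_0,\rho^2)$, the supremum is $\Theta(\sigma^6/(F^2S^3))$.

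## V. Conclusion and Future Directions

In the diffusion limit, OMG with weights proportional to the error variances has an explicit cost. For zero-mean balancing at identical buses, connecting the buses improves its guarantee by a full power of the storage capacity, whatever the topology and susceptances.

Three questions remain. (i) We do not know whether (8) holds on all meshed networks. Theorem 2 gives it, with a constant depending on $b$, when the blocks have bounded size. (ii) We send $\Delta\to0$ on a fixed network, and give no error estimate in $\Delta$ that is uniform in $n$. (iii) Our derivation does not cover correlated errors, storage losses or other choices of weights.

## Appendix A: Proof of Theorem 1

We solve the online program, express the cost through the distribution of the prices, and then identify that distribution. Throughout, $\Delta$ is small. Constants may depend on the problem data but not on $\Delta$.

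**Step 1: The online program.** Let $\lambda$ be an optimal multiplier of the balance constraint in the linear program (2). Every optimal solution has the following properties:

- $\lambda_i\in\partial g_i(r_i/\Delta)$, so that $\lambda\in\Pi$;
- $y$ minimizes $\lambda^\top y$ over $\Delta K$;
- $u_i=U\operatorname{sign}(\pi_i-\lambda_i)$ whenever $\pi_i\ne\lambda_i$.

Write $r_i=\Delta x_i+q_i$, where $x_i$ is the projection of $r_i/\Delta$ onto the convex hull of the breakpoints of $g_i$. Then $q_i>0$ forces $\lambda_i=\overline p_i$, and $q_i<0$ forces $\lambda_i=\underline p_i$. The vector $\zeta=\mu+x-y/\Delta$ is bounded, and

$$u_i=\sigma_i\sqrt\Delta\,\xi_i+\Delta\zeta_i+q_i,\qquad \pi_i(t+1)=\pi_i(t)-u_i(t)/W_i.\tag{9}$$

In particular, $|q|=O(\sqrt\Delta)$.

The pair $(x,y/\Delta)$ attains the optima defining $D(\lambda)$, so $D(\lambda)=\sum_ig_i(x_i)-\lambda^\top\zeta$. It follows that

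$$\Delta\sum_ig_i(r_i/\Delta)=\Delta D(\lambda)+\lambda^\top(\Delta\zeta+q),\tag{10}$$

$$D(\lambda')\le D(\lambda)-\zeta^\top(\lambda'-\lambda)\qquad\text{for all }\lambda'\in\Pi.\tag{11}$$

If $\pi_i>\lambda_i$, then $u_i=U$. By A3 and (9), $q_i\ge c\sqrt\Delta$, and hence $\lambda_i=\overline p_i$. The case $\pi_i<\lambda_i$ is symmetric. Thus $\lambda$ is the projection of $\pi$ onto $\Pi$, and it is independent of the current $\xi$.

A bid outside $[\underline p_i,\overline p_i]$ moves toward that interval by $U/W_i$. The bid is outside whenever $s_i<U$ or $s_i>S_i-U$, so the storage limits in (1) hold. After a bounded number of periods, which does not affect time averages, we have $|\pi_i-\lambda_i|\le U/W_i$. From then on,

$$|\pi_i-\lambda_i|\le C|q_i|.\tag{12}$$

**Step 2: The cost.** Take any sequence $T\to\infty$ along which the time-averaged joint law of these bounded variables converges. An overbar denotes expectation under the limit. For any fixed vector $a$, telescoping $\sum_iW_i(\pi_i-a_i)^2/2$ gives

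$$\overline{(\pi-a)^\top u}=\sum_i\frac{\overline{u_i^2}}{2W_i}.\tag{13}$$

Let $a$ be the center of $\Pi$, so that $(\pi_i-a_i)q_i\ge c|q_i|$, and substitute (9) on the left. The noise term has mean zero. The drift term and the right side are $O(\Delta)$. Therefore

$$\overline{|q|}=O(\Delta).\tag{14}$$

By (9),

$$u_iu_j=\Delta\sigma_i\sigma_j\xi_i\xi_j+O(\Delta^{3/2}+\sqrt\Delta\,|q|).\tag{15}$$

So the right side of (13) is $n\tau_\Delta\Delta+O(\Delta^{3/2})$.

The last term of (10) has average $\overline{\lambda^\top u}$. By (12) and (14), this differs from $\overline{\pi^\top u}$ by $O(\Delta^{3/2})$. Using (13) with $a=0$, the cost per unit time is

$$\overline{D(\lambda)}+n\tau_\Delta+O(\sqrt\Delta).\tag{16}$$

**Step 3: The limiting distribution.** Let $m$ be any weak limit, as $\Delta\to0$, of the averaged laws of $(\lambda,\zeta)$. Condition (11) is closed, so it holds $m$-almost surely.

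Let $\psi$ be smooth on $\mathbb R^n$ and invariant under reflection in every facet of $\Pi$. Its normal derivatives vanish on the facets, so $|q_i\partial_i\psi(\pi)|\le C\sqrt\Delta\,|q_i|$. Expand $\psi(\pi(t+1))-\psi(\pi(t))$ to second order and average. Using (9), (14) and (15),

$$0=\Delta\sum_i\frac1{W_i}\,\overline{\big(\tau_\Delta\partial_{ii}\psi(\pi)-\zeta_i\partial_i\psi(\pi)\big)}+O(\Delta^{3/2}).$$

Dividing by $\Delta$ and passing to the limit gives

$$\int\sum_i\sigma_i^{-2}\big(\tau\,\partial_{ii}\psi(\lambda)-\zeta_i\,\partial_i\psi(\lambda)\big)\,dm=0.\tag{17}$$

Form a torus from $2^n$ reflected copies of $\Pi$. Average $m$ over the reflections, changing the sign of $\zeta_i$ whenever coordinate $i$ is reflected. For the resulting measure, (17) holds for every smooth $\psi$ on the torus. Let $\nu$ be its $\lambda$-marginal, and let $w(\lambda)$ be the conditional mean of $\zeta$, which is bounded. In the sense of distributions,

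$$\sum_i\sigma_i^{-2}\,\partial_i\big(\tau\,\partial_i\nu+w_i\nu\big)=0.\tag{18}$$

We use a standard regularity argument (cf. [16]). Convolve (18) with a nonnegative mollifier, denoted by the subscript $\varepsilon$, and test against $\nu_\varepsilon$. Since $|(w\nu)_\varepsilon|\le C\nu_\varepsilon$, we get $\|\nabla\nu_\varepsilon\|_2\le C\|\nu_\varepsilon\|_2$. The Fourier coefficients of $\nu_\varepsilon$ are uniformly bounded, so for every frequency cutoff $k$,

$$\|\nu_\varepsilon\|_2^2\le C_k+Ck^{-2}\|\nabla\nu_\varepsilon\|_2^2 .$$

Taking $k$ large bounds $\nu_\varepsilon$ in $H^1$, uniformly in $\varepsilon$. Hence $\nu$ has an $H^1$ density.

Extend $D$ to the torus by reflection. The extension is Lipschitz, and (11) now gives $w=-\nabla D$, $\nu$-almost everywhere. Write $\nu=\varrho\,e^{D/\tau}$ with $\varrho\in H^1$. Testing (18) against $\varrho$ yields

$$\int\sum_i\sigma_i^{-2}(\partial_i\varrho)^2e^{D/\tau}=0 .$$

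So $\varrho$ is constant. Every limiting law of $\lambda$ therefore has density proportional to $e^{D/\tau}$ on $\Pi$. Together with (16), this proves (3).

**Step 4: The expansion.** Let $d=\dim\Pi^\star$ and $v(t)=\operatorname{vol}\{\pi\in\Pi:J^{\rm fl}-D(\pi)\le t\}$. These sets are parallel slices of a polyhedron, so $v$ is a polynomial for small $t>0$. Since $D$ is piecewise linear, $J^{\rm fl}-D(\pi)$ is comparable to the distance from $\pi$ to $\Pi^\star$. Thus $v(t)$ has order $t^{n-d}$. Consequently,

$$I(\beta)=\int_\Pi e^{-\beta(J^{\rm fl}-D)}=\beta\int_0^\infty e^{-\beta t}v(t)\,dt$$

is a polynomial in $1/\beta$ of lowest degree $n-d$, up to an error that is exponentially small together with its derivative. The mean of $J^{\rm fl}-D$ under the measure in (3) is

$$-I'(1/\tau)/I(1/\tau)=(n-d)\tau+O(\tau^2).$$

This proves (4). ∎

## Appendix B: Proof of Theorem 2

The proof has three steps.

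1. Represent $\phi$ by exponential variables and bound the flows that multiply them.
2. Bound from below the probability that $\phi$ has small oscillation.
3. Convert that probability into a bound on the cost.

We use two classical facts. Marginals of log-concave functions are log-concave [17]. Under a symmetric log-concave law, a symmetric convex set has at least the probability of any of its translates [18].

**Lemma 4 (Exponential Representation).** *There are a random spanning tree $\mathcal T$, signs $\chi_e$ and variables $E_e$, for $e\in\mathcal T$, such that*

$$x^\top\phi=\sum_{e\in\mathcal T}\chi_e\,\ell_e\,E_e\,f_e(x)\qquad\text{for every balanced }x.$$

*Given $\mathcal T$ and the signs, the $E_e$ are independent exponential variables of mean one.*

*Proof.* Drop the first coordinate of $x$ and $\phi$, and write $f_e(x)=M_e^\top x$. Then $h$ is the norm on $\mathbb R^{n-1}$ whose unit ball is $\operatorname{conv}\{\pm M_e/F_e\}$. Triangulate the boundary of this polytope without adding vertices. The cones over the simplices partition $\mathbb R^{n-1}$ up to null sets.

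Each cone is generated by $n-1$ linearly independent vectors $\chi_eM_e/F_e$, $e\in\mathcal T$. By Kirchhoff's voltage law, the $M_e$ along a cycle are dependent. So $\mathcal T$ is a spanning tree.

On this cone, $\phi=\sum_{e\in\mathcal T}t_e\chi_eM_e/F_e$ with $t_e\ge0$, and $h(\phi)=\sum_et_e$. The conditional density of $(t_e)$ is therefore proportional to $\prod_ee^{-t_e/\tau}$. Set $E_e=t_e/\tau$. ∎

Consider the random walk on the buses whose transition probabilities are proportional to the susceptances. Let $A$ be a nonempty set of buses, and start the walk at $i\notin A$. Let $H_A(i,\cdot)$ be the law of the first bus of $A$ that it hits. Let $P_A(i,v)$ be the probability that it visits $v$ before $A$.

Write $f^{i,A}$ for the flow of the injection $\mathbf 1_i-H_A(i,\cdot)$. This is the unit current from $i$ when all angles on $A$ are zero. Its angles are nonnegative and are largest at $i$ [19, Ch. 2].

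**Lemma 5 (Flow Through a Bus).** *Under $f^{i,A}$, no flow leaves a bus of $A$. The flows leaving a bus $v\notin A$ sum to at most $P_A(i,v)$. In particular, $|f^{i,A}_e|\le1$ for every line.*

*Proof.* For the buses of $A$ and for $v=i$, this follows from the ordering of the angles. For any other $v$, the strong Markov property gives

$$f^{i,A}=f^{i,A\cup\{v\}}+P_A(i,v)\,f^{v,A}.$$

The first flow on the right only enters $v$. The flow $f^{v,A}$ only leaves $v$, with total one. ∎

**Lemma 6 (Small Oscillation).** *For $p\in\{1,2\}$ and every $t>0$,*

$$\mathbb P(\operatorname{osc}\phi\le t)\ge\exp(-C\Lambda_p/t^p).$$

*Proof.* Multiplying $\tau$ by a constant multiplies $\phi$ and $\Lambda_p^{1/p}$ by that constant. It therefore suffices to prove

$$\mathbb P(\|\phi\|_\infty\le6)\ge e^{-C\Lambda_p}.\tag{19}$$

*Random reference buses.* Put $\alpha_i=\ell_i$ if $p=1$, and $\alpha_i=\sqrt b\,\ell_i$ if $p=2$. Then $\Lambda_p=\sum_i\alpha_i^p$. Let $\eta_2,\dots,\eta_n$ be uniform on $(0,1)$, independent of each other and of $\phi$. For $j\in\mathbb Z$ define

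$$A_j=\{1\}\cup\{i\ge2:\eta_i\le(2^j\alpha_i)^p\}.$$

These sets increase from $\{1\}$ to the set of all buses. Each $i\ge2$ has a level $j(i)$, the index $j$ with $i\in A_{j+1}\setminus A_j$. It satisfies

$$\mathbb P(j(i)=j)\le(2^{j+1}\alpha_i)^p.\tag{20}$$

For a bus $i$ of level $j$, define the residual

$$R_i=\phi_i-\sum_{v\in A_j}H_{A_j}(i,v)\,\phi_v .$$

*Tail of a residual.* Put $\gamma=2^j/4$. We claim that

$$\mathbb E\big[e^{\gamma|R_i|}\bigm| j(i)=j\big]\le8.\tag{21}$$

First fix $\eta$ with $j(i)=j$, and write

$$f=f^{i,A_j},\qquad c_e=|f_e|\ell_e,\qquad Y=\sum_{v\notin A_j}P_{A_j}(i,v)\,(2^j\alpha_v)^p .$$

By Lemma 5, a line with nonzero flow leaves some bus $v\notin A_j$. For such a line, $\ell_e\le\alpha_v<2^{-j}$. Hence $\gamma c_e\le1/4$ for all $e$.

Let $p=1$. We have $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/4$. Apply Lemma 4, and then Lemma 5, charging each line to the bus that its flow leaves. This gives

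$$\mathbb E[e^{\gamma|R_i|}\mid\eta]\le\exp\Big(2\gamma\sum_ec_e\Big)\le e^{Y/2}.$$

Let $p=2$. Every cycle lies in one block, so the feasible flows form a product over the blocks. Thus $h$ is a sum of one term per block, each depending only on the differences of $\phi$ within that block. These differences can be chosen freely in different blocks, so they are independent across blocks. Consequently $R_i=\sum_QX_Q$ is a sum of independent symmetric variables, one for each block $Q$.

Apply Lemma 4 within $Q$ and condition on its tree $\mathcal T_Q$. Then $|X_Q|\le\sum_{e\in\mathcal T_Q}c_eE_e$. Put $c_Q=\sum_{e\in\mathcal T_Q}c_e$. The conditional mean of $\cosh(\gamma X_Q)$ is at most $e^{2\gamma c_Q}$, as above. When $\gamma c_Q\le1/2$, convexity also bounds it by

$$\mathbb E\cosh(\gamma c_QE)=(1-\gamma^2c_Q^2)^{-1},$$

where $E$ is exponential with mean one. In every case it is at most $e^{4\gamma^2c_Q^2}$.

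By the Cauchy–Schwarz inequality and $|f_e|\le1$, we have $c_Q^2\le b\sum_{e\in Q}|f_e|\ell_e^2$. Multiplying over the blocks and using Lemma 5 gives

$$\mathbb E[e^{\gamma|R_i|}\mid\eta]\le2\exp\Big(4\gamma^2b\sum_e|f_e|\ell_e^2\Big)\le2e^{Y/2}.$$

It remains to average over $\eta$, for either value of $p$. The quantity $Y$ is the mean, over the walk, of the total weight $(2^j\alpha_v)^p$ of the distinct buses visited before $A_j$. The starting bus has weight less than one.

Fix the entire walk, which is independent of $\eta$, and list the other buses in order of first visit. Their contribution can exceed $t$ only if $A_j$ misses the shortest initial segment of the list whose weight exceeds $t$. That event has probability at most $e^{-t}$. By Jensen's inequality,

$$\mathbb E[e^{Y/2}\mid j(i)=j]\le2e^{1/2}<4 .$$

This proves (21).

*Entropy.* Put $a_j=2^{-|j|/2}$, so that $\sum_{j\in\mathbb Z}a_j<6$. Let $k_i$ be the integer nearest to $R_i/a_{j(i)}$. By (21),

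$$\mathbb E\big[|k_i|\bigm|j(i)=j\big]\le\sum_{l\ge1}8e^{-l2^ja_j/8}=\frac{8}{e^{2^ja_j/8}-1}=:m_j .$$

The geometric law maximizes entropy on the nonnegative integers for a given mean. So an integer variable with mean absolute value $m$ has Shannon entropy at most

$$\log(1+m)+m\log(1+1/m)+\min(1,m)\log2\le3\sqrt m .$$

By subadditivity and (20), the conditional entropy of $(k_2,\dots,k_n)$ given $\eta$ is at most

$$3\Lambda_p\sum_{j\in\mathbb Z}2^{(j+1)p}\sqrt{m_j}\le C\Lambda_p .$$

The series converges because $\sqrt{m_j}\le8\cdot2^{3|j|/4}$ for $j\le0$, while $m_j$ decays doubly exponentially as $j\to+\infty$.

Fix a value of $\eta$ for which the entropy is at most $C\Lambda_p$. Some value of $(k_2,\dots,k_n)$ then has probability at least $e^{-C\Lambda_p}$. Suppose $\phi$ and $\phi'$ both give this value. Their residuals at level $j$ differ by at most $a_j$, so

$$\max_{A_{j+1}}|\phi-\phi'|\le\max_{A_j}|\phi-\phi'|+a_j .$$

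Hence $\|\phi-\phi'\|_\infty<6$. Some translate of the cube $[-6,6]^{n-1}$ therefore has probability at least $e^{-C\Lambda_p}$. Anderson's inequality [18] gives (19). ∎

*Proof of Theorem 2, cost of OMG.* Let $Z_0$ be the normalizing constant of the density of $\phi$. Integrating out the first coordinate gives

$$z(t):=\frac1{Z_0}\int_{[0,t]^n}e^{-h(\pi)/\tau}d\pi=\mathbb E\,(t-\operatorname{osc}\phi)^+ .$$

By homogeneity, $Z_0z(t)=t^n\int_{[0,1]^n}e^{-th/\tau}$. Differentiating at $t=1$ and comparing with (3), we find

$$\frac{J^{\rm ol}}\tau=\frac{z'(1)}{z(1)}=\frac{\mathbb P(\operatorname{osc}\phi\le1)}{\mathbb E(1-\operatorname{osc}\phi)^+}.\tag{22}$$

This is (5).

Next, for both values of $p$,

$$\mathbb E\operatorname{osc}\phi\le C\Lambda_p^{1/p}.\tag{23}$$

For $p=1$, Lemma 4 and Lemma 5 with $|A|=1$ give $\operatorname{osc}\phi\le\sum_{e\in\mathcal T}\ell_eE_e$. Assigning each line of $\mathcal T$ to its endpoint farther from bus 1 shows that the mean is at most $\Lambda_1$. For $p=2$, Lemma 6 gives $\mathbb P(\operatorname{osc}\phi>t)\le\min(1,C\Lambda_2/t^2)$, which we integrate.

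If $\mathbb E\operatorname{osc}\phi\le1/2$, then (5) gives

$$J^{\rm ol}/\tau\le1+2\,\mathbb E\operatorname{osc}\phi,\tag{24}$$

and (6) follows from (23).

Otherwise $\Lambda_p\ge c$ by (23). The function $\log z$ is concave by [17], and $z(1)\le1$. Therefore (22) and Lemma 6 give

$$\frac{J^{\rm ol}}\tau\le2\log\frac{z(1)}{z(1/2)}\le2\log\frac4{\mathbb P(\operatorname{osc}\phi\le1/4)}\le3+C\Lambda_p\le C'\Lambda_p .$$

This proves (6). ∎

*Proof of Theorem 2, lower bound on $J^\star$.* Take any feasible policy, and put $\bar S=\sum_iS_i$, $X=\sum_is_i-\bar S/2$ and $R=\sum_ir_i$. Since $|X|\le\bar S/2$ and $|R|\le2nU$,

$$\Big(X(t)+\sum_i\delta_i(t)\Big)^2=\big(X(t+1)-R(t)\big)^2\le X(t+1)^2+(\bar S+2nU)\,|R(t)| .$$

Take expectations and average over time. The long-run mean of $|R|$ is then at least $\Delta\sum_i\sigma_i^2/(\bar S+2nU)$.

The long-run mean of $R$ is zero, and $\sum_ir_i^+\ge R^+$. So the cost per unit time is at least $\sum_i\sigma_i^2/(2\bar S+4nU)$. When $\sigma_i^2/S_i$ is constant, this tends to $\tau$.

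Finally, (7) follows from (6) with $\Lambda_1\le n\tau/F$. ∎

## Appendix C: Proof of Theorem 3

Write $\ell=1/(2\rho)$. On a radial network, $h(\phi)=F\sum_{(i,j)}|\phi_i-\phi_j|$. The increments of $\phi$ along the lines are therefore independent Laplace variables of scale $\ell$.

**Part (i).** The functions $n^{-1}\log z(t)$ are concave. If they converge pointwise to a differentiable function, their derivatives converge too. By (22), it suffices to find the pointwise limit.

For the star,

$$z(t)=\int_0^t\Big(1-\tfrac12e^{-2\rho x}-\tfrac12e^{-2\rho(t-x)}\Big)^{n-1}dx .$$

The integrand is largest at $x=t/2$, so the limit is $\log(1-e^{-\rho t})$. Its derivative at $1$, multiplied by $\tau=F/(2\rho)$, is the stated value.

For the line, $z(t)=\ell\,\langle1,\mathcal K^{n-1}1\rangle$, where $\mathcal K$ has kernel $\frac12e^{-|x-x'|}$ on $[-\rho t,\rho t]$. This operator is the inverse of $1-\partial_x^2$ with the boundary conditions $\psi'(\pm\rho t)=\mp\psi(\pm\rho t)$. It has the eigenfunction $\cos(\omega_tx)$ with eigenvalue $(1+\omega_t^2)^{-1}$, where

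$$\rho t\,\omega_t=\arctan(1/\omega_t).$$

This eigenfunction is positive on the closed interval. Since the kernel is positive, the limit is $-\log(1+\omega_t^2)$. Implicit differentiation shows that its derivative at $t=1$ is

$$\frac{2\rho\omega^2}{1+\rho(1+\omega^2)} .$$

Multiplying by $\tau$ gives the stated value. The asymptotic form follows from $\rho\omega\to\pi/2$.

**Part (ii).** Inequality (8) is Theorem 2 with $b=2$. For the reverse inequality we bound $J^{\rm ol}$ from below and $J^\star$ from above. Assume $\ell\le1$.

*The cost of OMG on a line.* Put $x=(n-1)\ell^2$. A sum of $k$ increments has density at most

$$\frac1{2\pi}\int_{\mathbb R}(1+\ell^2v^2)^{-k}dv\le\frac1{2\pi}\int_{\mathbb R}\frac{dv}{1+k\ell^2v^2}=\frac1{2\ell\sqrt k}.$$

Apply this to the whole line, and to disjoint runs of $\lceil4/\ell^2\rceil$ increments. We obtain

$$\mathbb P(\operatorname{osc}\phi\le\varepsilon\sqrt x)\le\varepsilon,\qquad z(1)\le\mathbb P(\operatorname{osc}\phi\le1)\le2^{-\lfloor x/5\rfloor}.\tag{25}$$

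By Lemma 6, $\mathbb P(\operatorname{osc}\phi\le t)\ge e^{-C_0x/t^2}$ for an absolute constant $C_0$. So $z(t_0)\ge e^{-x/20}$ for some absolute $t_0\ge2$. Concavity of $\log z$ gives

$$\frac{J^{\rm ol}}\tau\ge\frac{\log z(t_0)-\log z(1)}{t_0-1}\ge\frac{0.08\,x-1}{t_0-1}.$$

Hence $J^{\rm ol}/\tau-1\ge cx$ when $x$ is at least an absolute constant $x_0\ge1$.

When $x\le x_0$, take $\varepsilon=\frac12e^{-C_0x_0}$ in (25). Given $\operatorname{osc}\phi\le1$, the oscillation exceeds $\varepsilon\sqrt x$ with probability at least $1/2$. Then (5) gives $J^{\rm ol}/\tau-1\ge\varepsilon\sqrt x/2$. Combining the two cases,

$$J^{\rm ol}/\tau-1\ge c\,(\sqrt n\,\ell+n\ell^2).\tag{26}$$

*A better policy.* We run OMG on a virtual network. The resulting policy has the stretched-exponential rate already found in [10] by linear control. We include it because we need hard line limits and finite $n$.

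On a segment of $L\ge2$ consecutive buses, form the binary search tree obtained by repeatedly splitting at a median. Its depth is $d=\lfloor\log_2L\rfloor$. Give each virtual line the limit $F/d$, and route its flow along the physical line between its endpoints.

The virtual lines between two consecutive depths use disjoint physical lines. So no physical line carries more than $F$. A line network has no loop constraints, and OMG for the virtual tree is therefore a feasible policy.

For the virtual tree, measure $\phi$ from the root. Each $\phi_i$ is a sum of at most $d$ independent Laplace variables of scale $d\ell$, so $\mathbb Ee^{\pm\phi_i/(2d\ell)}\le(4/3)^d$. It follows that

$$\mathbb E\operatorname{osc}\phi\le4d\ell\log\big(2L(4/3)^d\big)\le C_1\ell\log^2L .$$

Let $L_*$ be the largest integer with $C_1\ell\log^2L_*\le1/2$. For large $\rho$, we have $L_*\ge e^{c\sqrt\rho}$. By (24), a segment of $L\le L_*$ buses costs at most $\tau(1+2C_1\ell\log^2L)\le2\tau$. This also holds for $L=1$, by (3).

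If $n\le L_*$, use one segment. Otherwise use $\lceil n/L_*\rceil$ segments, with no flow between them. In both cases,

$$J^\star/\tau-1\le2C_1\ell\log^2n+4ne^{-c\sqrt\rho}.$$

For $n\ge n_0$ and $\rho\ge\rho_0$, this is at most half the right side of (26). Subtracting completes the proof. ∎
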